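\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\nxt}{next}

\begin{document}
\title{A Simpler Dynamic Programming Approach
to the Train Marshalling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Train Marshalling Problem (TMP) asks for the fewest classification
tracks with which the $n$ railcars of a train can be grouped according
to their $t$ destinations. Falsafain and Tamannaei showed that the
optimal number of tracks, together with an optimal assignment of
railcars to tracks, can be computed in $O(nt2^t)$ time and $O(n2^t)$
space. We give a short, self-contained proof of this result. It stores
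one integer for each set of destinations, namely the earliest position
by which their railcars can all be placed. The resulting recurrence
needs no normal form for solutions and no case analysis. In the same
unit-cost model of computation, it gives the stronger bounds of
$O(n2^t)$ time and $O(n+2^t)$ space. With a lookup table, it gives
$O(nt+t2^t)$ time and $O(nt+2^t)$ space.
\end{abstract}

\section{Introduction}

A freight train usually reaches a shunting yard with its destinations
mixed. Its railcars are sent one at a time to parallel classification
tracks, and the contents of the tracks are then joined, track after
track, into an outbound train. Railcars bound for the same place should
end up next to one another, so that they can later be detached as a
unit. Achieving this with the fewest tracks is the Train Marshalling
Problem (TMP). A survey of this and other yard problems can be found
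in~\cite{survey}. Throughout, $n$ denotes the number of railcars and
$t$ the number of destinations.

The problem goes back to Zhu and Zhu~\cite{zhu}. It is
NP-hard~\cite{dahlhaus} and can be approximated within a factor
of~$2$~\cite{approx}. Beygang et al.~\cite{beygang} studied lower
bounds and the online version. Among exact methods, that of Brueggeman
et al.~\cite{fpt} decides whether $k$ tracks suffice in
$2^{O(k)}\mathrm{poly}(n)$ time. Rinaldi and Rizzi~\cite{rinaldi}
answer the same question by inclusion-exclusion, in $O(nkt^22^t)$ time
and polynomial space. The work closest to ours is that of Falsafain and
Tamannaei~\cite{ft}, whose dynamic programming (DP) algorithm
constructs an optimal solution in $O(nt2^t)$ time and $O(n2^t)$ space.
We know of no later simplification of their argument.

The table in~\cite{ft} counts tracks. A count of tracks does not record
how much of a track has been used, so the table needs a second index,
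which takes $n$ values. The derivation then involves three normalizing
assumptions on solutions, a case analysis of where a destination ends,
an indicator for passing to a new track, and three further cases for
the initial values.

In this paper, we minimize a finer quantity: the last position used
when the tracks are laid end to end. This one integer determines both
the number of tracks and the state of the last track. The second index
and all the steps just listed become unnecessary, and the running time
drops to $O(n2^t)$ with $O(n+2^t)$ space.

The tools are classical, and our contribution is their application to
the TMP. Laying the tracks end to end is an idea that~\cite{ft}
attributes to a letter from Knuth to the authors of~\cite{dahlhaus}.
DP over subsets is due to Bellman~\cite{bellman} and to Held and
Karp~\cite{heldkarp}. Keeping only the earliest finishing point of each
subset is a standard dominance rule in scheduling. It also underlies
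the folklore bin packing algorithm that stores, for each set of items,
the number of bins and the load of the last
bin~\cite[Ch.~10]{laaksonen}.

Section~II states the problem formally. Section~III proves the main
result and then adds two refinements. Section~IV compares the cost of
the algorithm with that of~\cite{ft}, and Section~V concludes.

\section{Notations and Problem Statement}

Number the railcars $1,\ldots,n$ in order of arrival. A \emph{block} is
the set of all railcars with a given destination. An instance
$(n,t,\cB)$ is thus a partition $\cB$ of $\{1,\ldots,n\}$ into $t$
nonempty blocks. If each railcar $i$ is sent to a track
$\kappa_i\geq1$, the outbound train consists of the railcars of
track~$1$ in increasing order, then those of track~$2$ in increasing
order, and so on. The assignment is a \emph{solution} if every block is
consecutive in this train. We seek a solution that minimizes
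$\max_i\kappa_i$, and we write $k_{\mathrm{opt}}$ for the minimum.

Give railcar $i$ the \emph{position} $x_i=(\kappa_i-1)n+i$. Choosing a
track for $i$ is then the same as choosing a positive integer
$x_i\equiv i\pmod n$, the track being $\lceil x_i/n\rceil$. The
outbound train lists the railcars by increasing position.

A \emph{placement} of a set of blocks $\cS\subseteq\cB$ is a choice of
such positions for the railcars of these blocks in which, of any two
blocks, one lies entirely before the other. Its \emph{length} is the
largest position used, or $0$ if $\cS=\varnothing$. Define
\[
L[\cS]=\text{the least length of a placement of }\cS .
\]
Giving each block its own track shows that placements exist and that
$L[\cS]\leq nt$. The placements of $\cB$ are exactly the solutions, so
\begin{equation}\label{kopt}
k_{\mathrm{opt}}=\lceil L[\cB]/n\rceil .
\end{equation}

\begin{example}\label{ex:one}
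Take the instance of~\cite[Example~1]{ft}, with $n=9$,
$B_1=\{1,3,5\}$, $B_2=\{2,6,8\}$ and $B_3=\{4,7,9\}$. The following
placement has length $18$ and uses two tracks:
\[
\begin{array}{c|ccc|ccc|ccc}
i        &1&3&5&6&8&2 &4 &7 &9\\ \hline
x_i      &1&3&5&6&8&11&13&16&18\\
\kappa_i &1&1&1&1&1&2 &2 &2 &2
\end{array}
\]
\end{example}

We use the unit-cost model that is implicit in~\cite{ft}. A word has
$O(t+\log n)$ bits, enough for a table index. An arithmetic operation
or a table access takes constant time, and space is counted in words.

\section{A Dynamic Programming Approach with One Entry per Subset}

For an integer $p\geq0$ and a railcar $i$, let
\[
\nxt(p,i)=p+1+\bigl((i-p-1)\bmod n\bigr),
\]
where the remainder lies in $\{0,\ldots,n-1\}$. This is the least
integer greater than $p$ that is congruent to $i$ modulo $n$. For a
block $B$, put
\[
e(p,B)=\max_{i\in B}\,\nxt(p,i).
\]

\begin{lemma}\label{lem:rec}
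For every nonempty $\cS\subseteq\cB$,
\begin{equation}\label{rec}
L[\cS]=\min_{B\in\cS}\,e\bigl(L[\cS\setminus\{B\}],B\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $B\in\cS$, write $p_B=L[\cS\setminus\{B\}]$. Take a shortest
placement of $\cS\setminus\{B\}$ and \emph{append} $B$ to it, by giving
each $i\in B$ the position $\nxt(p_B,i)$. The new positions all exceed
$p_B$, so the result is a placement of $\cS$ of length $e(p_B,B)$.

Conversely, take any placement of $\cS$ and let $B$ be its last block.
The other blocks form a placement of length at least $p_B$. Every
$i\in B$ therefore has $x_i>p_B$, and hence $x_i\geq\nxt(p_B,i)$. So
the length is at least $e(p_B,B)$.
\end{proof}

Algorithm~\ref{alg} evaluates~(\ref{rec}) and then retraces its
choices. Subsets of $\cB$ are stored as $t$-bit integers, so that
$\cS\setminus\{B\}$ is numerically smaller than $\cS$ whenever
$B\in\cS$.

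\begin{algorithm}[ht]
\caption{A DP algorithm for the TMP.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An instance $(n,t,\cB)$
\Statex \textbf{Output:} $k_{\mathrm{opt}}$ and an optimal solution
\State $L[\varnothing]\gets0$
\For{each nonempty $\cS\subseteq\cB$, in numerical order}
  \State $L[\cS]\gets\min_{B\in\cS}e(L[\cS\setminus\{B\}],B)$
  \State $T[\cS]\gets$ a block attaining this minimum
\EndFor
\State $\cS\gets\cB$
\While{$\cS\neq\varnothing$}
  \State $B\gets T[\cS]$;\quad $\cS\gets\cS\setminus\{B\}$
  \State $\kappa_i\gets\lceil\nxt(L[\cS],i)/n\rceil$ for each $i\in B$
\EndWhile
\State \textbf{return} $\lceil L[\cB]/n\rceil$ and
$(\kappa_1,\ldots,\kappa_n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every TMP instance, Algorithm~\ref{alg} returns $k_{\mathrm{opt}}$
and an optimal assignment of railcars to tracks, in $O(n2^t)$ time and
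$O(n+2^t)$ space.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rec} and its proof, the first loop computes $L$, and
appending $T[\cS]$ to a shortest placement of $\cS\setminus\{T[\cS]\}$
gives a shortest placement of $\cS$. Starting from the empty placement,
$t$ such steps yield a shortest placement of $\cB$. The second loop
lists its tracks, last block first, and by~(\ref{kopt}) they form an
optimal solution.

Evaluating $e(p,B)$ takes $O(|B|)$ time. The block sizes sum to $n$, so
each subset costs $O(n)$ time, as does the whole second loop. Besides
the input and output, we store two tables with $2^t$ entries each.
\end{proof}

This proves the main result of~\cite{ft}, with smaller bounds on both
time and space.

\begin{example}
For the instance of Example~\ref{ex:one}, the candidates
in~(\ref{rec}) are as follows. Columns correspond to the choice of the
last block, and $L[\cS]$ is in bold.
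\[
\begin{array}{l|ccc}
\cS & B_1 & B_2 & B_3\\ \hline
\{B_1\}         & \mathbf{5} &             &            \\
\{B_2\}         &            & \mathbf{8}  &            \\
\{B_1,B_2\}     & 14         & \mathbf{11} &            \\
\{B_3\}         &            &             & \mathbf{9} \\
\{B_1,B_3\}     & 14         &             & \mathbf{13}\\
\{B_2,B_3\}     &            & 17          & \mathbf{16}\\
\{B_1,B_2,B_3\} & 23         & 20          & \mathbf{18}
\end{array}
\]
Thus $k_{\mathrm{opt}}=\lceil18/9\rceil=2$. The second loop puts $B_3$
after position $11$, $B_2$ after position $5$, and $B_1$ at the start.
This is the placement shown in Example~\ref{ex:one}.
\end{example}

We now give two refinements, on which Theorem~\ref{thm:main} does not
depend. The first separates $n$ from the exponential term.

\begin{lemma}\label{lem:table}
Algorithm~\ref{alg} can be implemented in $O(nt+t2^t)$ time and
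$O(nt+2^t)$ space.
\end{lemma}

\begin{proof}
We have $e(0,B)=\max B$. For $1\leq r<n$, raising $p$ from $r-1$ to $r$
changes $\nxt(p,i)$ only for $i=r$. That value becomes $r+n$, the
largest of them all. Hence $e(r,B)=r+n$ if $r\in B$, and
$e(r,B)=e(r-1,B)$ otherwise. This tabulates $e(r,B)$ for all
$0\leq r<n$ and $B\in\cB$ in $O(nt)$ time. Since
$e(qn+r,B)=qn+e(r,B)$ for every integer $q\geq0$, each subset now costs
$O(t)$ time.
\end{proof}

The second refinement strengthens the observation in~\cite{ft} that
$O\bigl(n\binom{t}{\lfloor t/2\rfloor}\bigr)$ space is enough when no
assignment is required.

\begin{lemma}\label{lem:value}
The value $k_{\mathrm{opt}}$ alone can be computed in $O(n2^t)$ time
and $O\bigl(n+\binom{t}{\lfloor t/2\rfloor}\bigr)$ space.
\end{lemma}

\begin{proof}
Evaluate~(\ref{rec}) in order of increasing $|\cS|$, keeping the values
for two consecutive sizes only. Number the blocks $0,\ldots,t-1$. The
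$j$-subsets can be listed in $O(t)$ time each, and the map
$\{s_1<\cdots<s_j\}\mapsto\sum_a\binom{s_a}{a}$ is a bijection from
them onto $\{0,\ldots,\binom tj-1\}$~\cite[Sec.~7.2.1.3]{knuth}. Use
it as the array index. Deleting $s_c$ gives the index
$\sum_{a<c}\binom{s_a}{a}+\sum_{a>c}\binom{s_a}{a-1}$, so prefix and
suffix sums supply all $j$ required indices in $O(t)$ time. As
$t\leq n$, each subset still costs $O(n)$ time. The $O(t^2)$
precomputed binomial coefficients fit within the stated space.
\end{proof}

Finally, the whole table of~\cite{ft} can be recovered as well. For
$1\leq h\leq n$ and nonempty $\cS$, its entry $K[h,\cS]$ is the least
number of tracks for $\cS$ when positions below $h$ are forbidden.
Lemma~\ref{lem:rec} holds under this restriction, with the same proof,
if the empty placement is given length $h-1$. We then have
$K[h,\cS]=\lceil L[\cS]/n\rceil$. So $n$ runs of the first loop,
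sharing the table of Lemma~\ref{lem:table}, give all entries in
$O(nt2^t)$ time. The initial values $K[h,\varnothing]$ of~\cite{ft}
are simply $\lceil(h-1)/n\rceil$.

\section{Computational Comparison}

Table~\ref{tab} collects the worst-case bounds. The comparison is
analytical, and we report no timing experiments.

\begin{table}[ht]
\caption{Worst-case bounds for the TMP}\label{tab}
\centering
\renewcommand{\arraystretch}{1.45}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|l|}
\hline
Approach & Output & Time & Space\\ \hline
\cite{ft} & solution & $O(nt2^t)$ & $O(n2^t)$\\
Theorem~\ref{thm:main} & solution & $O(n2^t)$ & $O(n+2^t)$\\
Lemma~\ref{lem:table} & solution & $O(nt+t2^t)$ & $O(nt+2^t)$\\ \hline
\cite{ft} & value & $O(nt2^t)$ &
  $O\bigl(n\binom{t}{\lfloor t/2\rfloor}\bigr)$\\
Lemma~\ref{lem:value} & value & $O(n2^t)$ &
  $O\bigl(n+\binom{t}{\lfloor t/2\rfloor}\bigr)$\\ \hline
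\end{tabular}
\end{table}

The largest instances tested in~\cite{ft} have $n=1000$ and $t=15$. At
this size, the main loop of the bottom-up algorithm given there
examines $nt(2^{t-1}-1)=245{,}745{,}000$ candidates. (Its memoized
variant skips some of them, depending on the instance.)
Recurrence~(\ref{rec}) has $t2^{t-1}=245{,}760$ candidates in total.
Each takes constant time once the $15{,}000$ entries of the table in
Lemma~\ref{lem:table} have been filled in.

\section{Conclusions}

Measuring a partial solution by its last position, and rounding up to
whole tracks only at the end, reduces the TMP to a single recurrence
over sets of destinations. One inequality in the recurrence follows by
appending a block, and the other by removing the last block. This
reproves the result of Falsafain and Tamannaei for all instances,
including the construction of an optimal assignment, and lowers its
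time and space bounds. The space is still exponential in $t$, so the
method of~\cite{rinaldi} keeps its advantage when memory is the
limiting resource.

\end{document}
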